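# Information Monotonicity over All Finite Alphabets Is Undecidable for Rational Triple Sums

Claude

*Autonomous unpublished manuscript*

An *f*-divergence is a single sum over the letters of an alphabet, and the counterexample of Liang (2016) to Amari's conjecture is a double sum. We ask which multiple sums, with a rational function of the likelihood ratios as kernel, are information monotone on all finite alphabets. For double sums, four letters settle the question, and it is decidable. For triple sums, we prove that it is undecidable, both for probability distributions and for positive measures. Hence no sound system of finite, mechanically checkable certificates covers all monotone divergences of this kind. Two related problems are also undecidable when all alphabet sizes or dimensions are admitted: inequalities between monotone rational double sums, and the data processing inequality for arbitrarily small algebraic perturbations of the quantum relative entropy.

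## 1 Introduction

A divergence is information monotone if merging outcomes never increases it. The *f*-divergences have this property (Csiszár, 1963). On three or more letters, they are the only decomposable divergences that do (Pardo & Vajda, 1997; Jiao, Courtade, No, Venkat, & Weissman, 2014). Amari (2009) proposed a description that would not need decomposability:

**Conjecture:** Every information monotone divergence has the form $\kappa(D_f)$ for some function $\kappa$ and some *f*-divergence $D_f$.

This is false. Jiao et al. (2014) discuss binary counterexamples and credit an earlier observation to Polyanskiy and Verdú (2010). Liang (2016) gave the counterexample $D_{f_2}+D_{f_1}^2$ on positive measures, for every alphabet size. These examples are still built from *f*-divergences in a way that makes their monotonicity evident. One may therefore hope that a longer list of constructions yields all monotone divergences, or at least all those given by simple formulas.

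We show that no effective list does. Our formulas are sums of terms

$$\sum_{i_1,\dots,i_k}p_{i_1}\cdots p_{i_k}\,F\!\left(\frac{q_{i_1}}{p_{i_1}},\dots,\frac{q_{i_k}}{p_{i_k}}\right),$$

where $F$ is a rational function with integer coefficients and no poles at positive arguments. The same formula is used on every finite alphabet. Decomposable formulas have $k=1$, and Liang's example has $k=2$.

First, we find the exact order at which monotonicity becomes undecidable. It is decidable for $k\le2$, and also for polynomials in rational *f*-divergences (theorem 1). It is undecidable for $k=3$ (theorem 3). The main step is to prove that no algorithm decides whether a rational double sum is always nonnegative (theorem 2).

Second, we prove that the quantum data processing inequality, required in all dimensions, is undecidable for algebraic perturbations of the relative entropy (theorem 4).

Undecidability is known for inequalities between graph homomorphism densities (Hatami & Norine, 2011) and for conditional information inequalities in many random variables (Li, 2023). We know of no earlier result of this kind for the monotonicity of a divergence. The restriction to rational kernels matters, since with the sine and exponential functions even inequalities in one real variable are undecidable (Richardson, 1968). For rational kernels, each fixed alphabet gives a decidable problem.

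## 2 Multiple Sums and Their Basic Properties

In this section, we define the class of divergences and treat the decidable cases.

**2.1 Divergence and Information Monotonicity.** Let $\mathcal M$ be the collection of vectors of any finite length with positive entries, and let $\mathcal P\subset\mathcal M$ consist of the probability vectors. A divergence $D[\mathbf p:\mathbf q]$ is defined on pairs of equal length. It is nonnegative, vanishes exactly when $\mathbf p=\mathbf q$, and has a positive-definite quadratic term there.

Summing over the blocks of a partition of the letters gives a pair $(\bar{\mathbf p},\bar{\mathbf q})$. We call $D$ *monotone* on $\mathcal M$ (or on $\mathcal P$) if

$$D[\mathbf p:\mathbf q]\ge D[\bar{\mathbf p}:\bar{\mathbf q}]$$

for all pairs in that collection and all partitions. It is *strictly monotone* if, in addition, equality holds exactly when $q_i/p_i$ is constant on each block. Liang (2016) includes strictness in the definition. Theorem 3 covers both conventions.

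Throughout, a *measure* is finitely supported, and it is nonnegative unless called signed. Its total mass is $|\mu|$. To a pair we attach the measure

$$\mu=\sum_i p_i\,\delta_{q_i/p_i}\tag{2.1}$$

on $(0,\infty)$. Every nonzero measure arises in this way. Those arising from $\mathcal P$ are characterized by $|\mu|=\int x\,d\mu=1$, and we call them *normalized*. In this notation, $D_f=\int f\,d\mu$.

**2.2 Rational Divergence.** All rational functions below have rational coefficients.

**Definition 1.** *A rational functional of order $k$ is an expression*

$$D(\mu)=\sum_{j=1}^k\int F_j\,d\mu^{\otimes j},\tag{2.2}$$

*where $F_j$ is a rational function whose denominator has no zero in $(0,\infty)^j$. If it is a divergence, we call it a rational divergence of order $k$.*

Liang's example has the kernels $F_1(x)=\frac12(x-1)^2+(x-1)^4$ and $F_2(x,y)=\frac14(x-1)^2(y-1)^2$.

**2.3 Local Generator.** Consider equation 2.2 with any continuous kernels, which we may take to be symmetric. Its *local generator* at $\mu$ is

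$$U_\mu(x)=\sum_{j=1}^k j\int F_j(x,\cdot)\,d\mu^{\otimes(j-1)}.$$

Differentiation along $\mu_t=(1-t)\bar\mu+t\mu$ gives

$$D(\mu)-D(\bar\mu)=\int_0^1\!\!\int U_{\mu_t}\,d(\mu-\bar\mu)\,dt.\tag{2.3}$$

The next lemma adapts the local utility argument of Machina (1982). Cheng and Kim (2024) give a related first-order criterion for information measures.

**Lemma 1.** *$D$ is monotone on $\mathcal M$ (resp. $\mathcal P$) if and only if $U_\mu$ is convex for every nonzero (resp. normalized) $\mu$. If all these functions are strictly convex, $D$ is strictly monotone. If convexity fails at such a measure with $r$ atoms, monotonicity fails on $r+2$ letters.*

**Proof.** If $\bar\mu$ comes from a partition, apply Jensen's inequality on each block to the inner integral in equation 2.3. This proves sufficiency and the assertion about strictness.

Conversely, if $U_\mu$ is not convex, there are $x_1,x_2>0$ with

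$$U_\mu(x_1)+U_\mu(x_2)-2U_\mu\!\left(\tfrac{x_1+x_2}{2}\right)<0.\tag{2.4}$$

Represent $\mu$ by a pair $(\mathbf p,\mathbf q)$ on $r$ letters, and form the pair

$$\big((1-2\varepsilon)\mathbf p,\ \varepsilon,\ \varepsilon\big),\qquad\big((1-\varepsilon x_1-\varepsilon x_2)\mathbf q,\ \varepsilon x_1,\ \varepsilon x_2\big).$$

Merge its last two letters. By equation 2.3, the decrease in $D$, divided by $\varepsilon$, tends to the left side of inequality 2.4 as $\varepsilon\to0$. So $D$ increases when $\varepsilon$ is small. ∎

**2.4 Two Decidable Cases.** By the theorem of Tarski (1951), the first-order theory of the ordered field of real numbers is decidable. Hence monotonicity of a rational functional on any fixed number of letters is decidable.

**Theorem 1.** *The following hold on $\mathcal M$ and on $\mathcal P$.*

1. *A rational functional of order at most 2 is monotone if it is monotone on at most 4 letters.*
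2. *A polynomial, with rational coefficients, in $r$ rational functionals of order 1 is monotone if it is monotone on at most $r+4$ letters.*

*In both classes, monotonicity is decidable.*

**Proof.** Suppose that inequality 2.4 holds. The measures on the support of $\mu$ with the same mass and first moment as $\mu$ form a polytope. Its vertices have at most two atoms. In the first case, the left side of inequality 2.4 is affine in $\mu$, so it is negative at a vertex.

In the second case, also fix the values of the $r$ functionals. This fixes $U_\mu$, and a vertex of the resulting polytope has at most $r+2$ atoms. Lemma 1 and Tarski's theorem complete the proof. ∎

## 3 On the Sign of a Rational Double Sum

In this section, we encode Diophantine equations in one rational function of two variables.

Fix a recursively enumerable set $W\subset\mathbb N=\{0,1,\dots\}$. The Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993) provides a polynomial $P$ with integer coefficients such that, for $a\in\mathbb N$,

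$$a\in W\iff P(a,n_2,\dots,n_N)=0\ \text{ has a solution in }\mathbb N.\tag{3.1}$$

After replacing each unknown by a sum of four squares, we may assume that this also holds with solutions in $\mathbb Z$. We take $N\ge2$, let $d\ge1$ bound the degree of $P$, and put $r=N+1$. We write $e(t)=\exp(2\pi\mathrm it)$.

Three lemmas are needed. The first shows that a rational kernel can control periodic functions. It uses a kernel norm on measures, as in Gretton, Borgwardt, Rasch, Schölkopf, and Smola (2012).

**Lemma 2.** *For a signed measure $\xi$ on $\mathbb R$, the quantity*

$$\|\xi\|^2=\iint\frac{(1+s^2)(1+t^2)}{1+(s-t)^2}\,d\xi(s)\,d\xi(t)$$

*is nonnegative, and $\left|\int e(kt)\,d\xi(t)\right|\le \exp(2\pi k)\,\|\xi\|$ for $k\ge0$.*

**Proof.** Put $\zeta(v)=\int(1+t^2)\exp(\mathrm ivt)\,d\xi(t)$. The probability density $\frac12\exp(-|v|)$ has characteristic function $1/(1+t^2)$. Hence

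$$\|\xi\|^2=\tfrac12\int|\zeta(v)|^2\exp(-|v|)\,dv,\qquad\int e(kt)\,d\xi=\tfrac12\int\zeta(v)\exp(-|v-2\pi k|)\,dv.$$

Now use $|v-2\pi k|\ge|v|-2\pi k$ and the Cauchy–Schwarz inequality. ∎

The second lemma recognizes several integers at once.

**Lemma 3.** *For $y=(y_0,\dots,y_N)\in\mathbb R^r$, let*

$$\Psi(y)=\sum_{k=1}^{2r}\Big|\sum_{i=0}^N2^i\big(e(2ky_i)-e(ky_i)\big)\Big|^2.$$

*There are $C>0$ and $\beta\in(0,1]$ such that $\operatorname{dist}(y,\mathbb Z^r)\le C\,\Psi(y)^{\beta/2}$ for all $y$.*

**Proof.** Suppose $\Psi(y)=0$, and regard $\sum_i2^i\delta_{y_i}$ as a measure on $\mathbb R/\mathbb Z$. Its difference from its image under doubling has at most $2r$ atoms, and the Fourier coefficients of this difference of orders $1,\dots,2r$ vanish. By the Vandermonde determinant, the difference is zero.

Doubling therefore permutes the finite support and preserves the masses. These masses are distinct, being sums over disjoint sets of powers of 2. So every atom is fixed by doubling, which means that $y\in\mathbb Z^r$.

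The inequality of Łojasiewicz (1959) states that, on a compact set, the distance to the zero set of a real-analytic function is at most a constant times a positive power of its absolute value. Apply it to $\Psi$ on $[0,1]^r$ and use periodicity. The exponent can be decreased because $\Psi$ is bounded. ∎

The third lemma replaces polynomials by linear functionals of measures. Take finitely many polynomials $H$ in $u=(u_0,\dots,u_N)$ with rational coefficients. The identity

$$j!\,v_1\cdots v_j=\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\Big(\sum_{i\in I}v_i\Big)^j$$

lets us write each of them as $H(u)=\sum_{\ell\in\mathcal L}h_\ell(\ell(u))$. Here the $h_\ell$ are univariate polynomials with rational coefficients, and $\mathcal L$ is a finite set of forms $\ell(u)=\sum_i\ell_iu_i$ whose coefficients are nonnegative rationals with sum 1. We include the coordinate forms in $\mathcal L$.

Let $\alpha_\ell$, for $\ell\in\mathcal L$, be measures on $[0,1]$, and write $\alpha_i$ for the one belonging to the $i$th coordinate. Set

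$$m=|\alpha_0|,\qquad\langle H\rangle=\sum_\ell\int h_\ell\,d\alpha_\ell,$$

$$A=\sum_\ell\left[(|\alpha_\ell|-m)^2+\iint(s-t)^2\,d\alpha_\ell(s)\,d\alpha_\ell(t)+\Big(\int s\,d\alpha_\ell-\sum_i\ell_i\int s\,d\alpha_i\Big)^2\right].$$

**Lemma 4.** *For any such measures there is $u\in[0,1]^r$ such that every chosen $H$ satisfies*

$$|\langle H\rangle-mH(u)|\le C\sqrt A,$$

*with $C$ independent of the measures. If $\alpha_\ell=\delta_{\ell(u)}$ for all $\ell$, then $A=0$ and $\langle H\rangle=H(u)$.*

**Proof.** Let $v_\ell$ be the barycenter of $\alpha_\ell$, with $v_\ell=0$ for the zero measure, and let $u_i$ be that of $\alpha_i$. By Cauchy–Schwarz, the middle term of $A$ gives $\int|s-v_\ell|\,d\alpha_\ell\le\sqrt A$. The other two terms give

$$\big||\alpha_\ell|-m\big|\le\sqrt A,\qquad m|v_\ell-\ell(u)|\le3\sqrt A.$$

Since $h_\ell$ is bounded and Lipschitz on $[0,1]$, we obtain $|\int h_\ell\,d\alpha_\ell-m\,h_\ell(\ell(u))|\le C\sqrt A$. Sum over $\ell$. The last assertion is immediate. ∎

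We can now prove the result on which the classical part of the note rests.

**Theorem 2.** *There are symmetric rational functions $K^{(0)},K^{(1)},K^{(2)}$, whose denominators have no zero in $(0,\infty)^2$, with the following property. For $a\in\mathbb N$ and $K_a=K^{(0)}+aK^{(1)}+a^2K^{(2)}$,*

$$\iint K_a\,d\mu\,d\mu\ge0\ \text{ for every measure }\mu\text{ on }(0,\infty)\iff a\notin W.$$

*Each $K^{(j)}(x,y)$ and its first two derivatives in $x$ are bounded by a polynomial in $x,1/x,y,1/y$.*

**Proof.** We first construct a quadratic form in several measures and then combine these measures into one.

*Step 1: The form.* Choose an integer $b\ge(6r+d)/\beta$. Apply the construction preceding lemma 4 to the polynomials

$$u_0-u_1,\qquad u_0u_1,\qquad R=(u_0\cdots u_N)^b,\qquad S_j=\sum_i2^iu_i^j\quad(0\le j\le2r),$$

$$\tilde P=(u_0\cdots u_N)^d\,P\!\left(\frac1{u_1}-\frac1{u_0},\dots,\frac1{u_N}-\frac1{u_0}\right).$$

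Besides the $\alpha_\ell$, take a measure $\sigma$ on $(0,1]$ and a measure $\nu$ on $(0,\infty)$. Define

$$\xi=\int(\delta_{2/s}-\delta_{1/s})\,d\sigma(s)-\int(\delta_{t+1}-\delta_t)\,d\nu(t),$$

$$B=A+\langle\tilde P\rangle^2+\big(\langle u_0-u_1\rangle-a\langle u_0u_1\rangle\big)^2+\sum_{j=0}^{2r}\Big(\int s^j\,d\sigma-\langle S_j\rangle\Big)^2+\|\xi\|^2,$$

$$E_a=B-\gamma^2\langle R\rangle^2.\tag{3.2}$$

Here $\gamma\in(0,\frac12)$ is a small rational number, fixed in step 2. The expression $E_a$ is a homogeneous quadratic form in the tuple $((\alpha_\ell),\sigma,\nu)$.

*Step 2: A negative value gives a solution.* In this step, constants do not depend on $a$, $\gamma$, or the measures. Suppose $E_a<0$, put $\varepsilon=\sqrt B$, and take $u$ from lemma 4. Then

$$\varepsilon<\gamma|\langle R\rangle|\le\gamma mR(u)+C\gamma\varepsilon.$$

For small $\gamma$, this gives $\varepsilon<2\gamma mR(u)$. In particular $m>0$, and by homogeneity we may assume $m=1$. With $\rho=u_0\cdots u_N$, we have

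$$0<\rho\le u_i\le1,\qquad\varepsilon\le2\gamma\rho^b<1.\tag{3.3}$$

We show that $y_i=1/u_i$ is close to an integer. Lemma 4 and the definition of $B$ give

$$\Big|\int s^j\,d\sigma-\sum_i2^iu_i^j\Big|\le C\varepsilon\qquad(0\le j\le2r).\tag{3.4}$$

For an integer $1\le k\le2r$, put $g_k(s)=e(2k/s)-e(k/s)$. Since $e(kt)$ has period 1, the measure $\nu$ contributes nothing to $\int e(kt)\,d\xi$. Lemma 2 thus gives

$$\Big|\int g_k\,d\sigma\Big|\le C\varepsilon.\tag{3.5}$$

Let $h$ be the Hermite interpolant of $g_k$, of degree less than $2r$, at the nodes $u_0,u_0,\dots,u_N,u_N$, counted with multiplicity. Put $Z(s)=\prod_i(s-u_i)^2$.

On $[\rho/2,1]$, the derivatives of $g_k$ up to order $2r$ are bounded by $C\rho^{-4r}$, and hence so are its divided differences up to that order. By Newton's formula, the coefficients of $h$ are bounded by $C\rho^{-4r}$, and $|g_k-h|\le C\rho^{-4r}Z$ on this interval. On $(0,\rho/2)$, we have $|g_k|\le2$ and $Z\ge(\rho/2)^{2r}$. Therefore

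$$|g_k-h|\le C\rho^{-6r}Z\quad\text{on }(0,1].$$

Inequality 3.4 gives

$$\int Z\,d\sigma\le C\varepsilon,\qquad\Big|\int h\,d\sigma-\sum_i2^ig_k(u_i)\Big|\le C\rho^{-4r}\varepsilon.$$

Together with inequality 3.5, these estimates yield $|\sum_i2^ig_k(u_i)|\le C\rho^{-6r}\varepsilon$. By lemma 3, a nearest integer vector $\bar y$ satisfies

$$|y-\bar y|\le C\rho^{-6r}\varepsilon^\beta.\tag{3.6}$$

Set $n_i=\bar y_i-\bar y_0$. Since $|\tilde P(u)|\le C\varepsilon$, we have

$$|P(y_1-y_0,\dots,y_N-y_0)|\le C\rho^{-d}\varepsilon.$$

The coordinates of $y$ and $\bar y$ are at most $2/\rho$ in absolute value. So inequalities 3.3 and 3.6 imply

$$|P(n_1,\dots,n_N)|\le C\rho^{-6r-d}\varepsilon^\beta\le C\gamma^\beta.$$

Finally, $\langle u_0u_1\rangle\ge\rho-C\varepsilon\ge\rho/2$ for small $\gamma$. The third term of $B$ then gives

$$\Big|a-\frac{u_0-u_1}{u_0u_1}\Big|\le C\rho^{-2}\varepsilon.$$

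The quotient equals $y_1-y_0$, so $|a-n_1|\le C\gamma^\beta$. Fix $\gamma$ small enough for the preceding estimates and for $C\gamma^\beta<1$. The integers $a-n_1$ and $P(n_1,\dots,n_N)$ must both vanish. Hence $a\in W$.

*Step 3: A solution gives a negative value.* Suppose $P(n_1,\dots,n_N)=0$ in integers, with $n_1=a$. Put $n_0=0$. For a large integer $T$, let $y_i=T+n_i$, $u_i=1/y_i$, and

$$\alpha_\ell=\delta_{\ell(u)},\qquad\sigma=\sum_i2^i\delta_{u_i},\qquad\nu=\sum_i2^i\sum_{t=y_i}^{2y_i-1}\delta_t.\tag{3.7}$$

The contribution of $\nu$ telescopes, so $\xi=0$. The other terms of $B$ also vanish. Thus

$$E_a=-\gamma^2R(u)^2\sim-\gamma^2T^{-2rb}\qquad(T\to\infty).\tag{3.8}$$

*Step 4: Passage to one measure.* Let $c$ run over the labels $\ell\in\mathcal L$, $\sigma$, and $\nu$. Write $z=x/(1+x)$. Put $z_\sigma=0$ and $z_\nu=1$, and choose distinct rational numbers $z_\ell\in(0,1)$. With $M=2rb+7$, define

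$$\varphi_\sigma(x)=z,\qquad\varphi_\nu(x)=x,\qquad\varphi_\ell(x)=(z-z_\ell)^2,\qquad w_c(x)=\prod_{c'\ne c}(z-z_{c'})^{2M}.$$

A measure $\mu$ on $(0,\infty)$ determines a tuple whose component $c$ is

$$\int w_c(x)\,\delta_{\varphi_c(x)}\,d\mu(x).$$

Substitute this tuple in equation 3.2 and symmetrize. The result is $\iint K_a\,d\mu\,d\mu$, with $K_a$ quadratic in $a$.

Each $K^{(j)}$ is a polynomial in $x^{\pm1}$, $y^{\pm1}$, $(1+x)^{-1}$, $(1+y)^{-1}$, and functions $(1+L^2)^{-1}$, where $L$ is a real Laurent polynomial in $x,y$. This algebra is closed under differentiation. The claims about denominators and growth follow. If $a\notin W$, the double integral is nonnegative by step 2.

Suppose $a\in W$, and take the tuple in equation 3.7. Constants may now depend on the solution, but not on $T$. For each atom of component $c$, with position $s$ and mass $v$, choose $x$ such that

$$\varphi_c(x)=s,\qquad|z-z_c|=O(T^{-1/2}).$$

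Give this $x$ the mass $v/w_c(x)$. These values $w_c(x)$ are bounded away from zero, so the resulting measure $\mu$ has mass $O(T)$.

The tuple determined by $\mu$ is that of equation 3.7 together with extra atoms. These have total mass $O(T^{1-M})$, since $w_{c'}(x)=O(T^{-M})$ for $c'\ne c$. All chosen points satisfy $x+1/x=O(T)$, so every kernel in equation 3.2 is $O(T^4)$ at the positions involved. The extra atoms therefore change $E_a$ by

$$O(T^4\cdot T\cdot T^{1-M})=O(T^{-2rb-1}).$$

By equation 3.8, $\iint K_a\,d\mu\,d\mu<0$ for large $T$. ∎

**Remark 1.** The general plan of forcing real quantities toward a discrete set by penalty terms, and then invoking Hilbert's tenth problem, is that of Hatami and Norine (2011). Here the object is only a measure on a half-line, and all penalties must be quadratic in it. Lemmas 2 to 4 and step 4 serve to meet these constraints.

## 4 Rational Divergences of Order Three

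In this section, we turn the sign of a double sum into the monotonicity of a triple sum. We add a convex term that dominates the unwanted second derivatives. Ahmadi, Olshevsky, Parrilo, and Tsitsiklis (2013) used such a device to reduce nonnegativity to convexity for polynomials.

Set

$$f(x)=\frac{(x-1)^2\big((x-3)^2+2\big)}{12},\qquad g(x)=\frac{(x-1)^2}{1+x},\qquad\tau(\mu)=\frac12\int(1+x)\,d\mu.$$

Then $f''(x)=(x-2)^2$ and $g''(x)=8/(1+x)^3$. Thus $D_f$ and $D_g$ are *f*-divergences. We have $\tau=1$ on $\mathcal P$ and, in general,

$$D_g\le6D_f,\qquad D_g\le2\tau,\qquad|\mu|\le2\tau.\tag{4.1}$$

**Lemma 5.** *There is a computable sequence of rational functionals $Q_a(\mu)=\iint G_a\,d\mu\,d\mu$, with $G_a$ symmetric, such that*

$$|G_a(x,y)|\le\frac{g(x)}{48},\qquad|\partial_x^2G_a(x,y)|\le\frac{(x-2)^2}{16}.\tag{4.2}$$

*If $a\notin W$, then $Q_a\ge0$. If $a\in W$, then $Q_a(\mu)<0$ for some normalized $\mu$.*

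**Proof.** Let

$$\omega(x)=\big((2x-1)(x-1)(x-2)\big)^4\left(\frac{x}{(1+x)^2}\right)^J,\qquad G_a(x,y)=\frac{\eta\,\omega(x)\omega(y)K_a(x,y)}{1+a^2}.$$

For a large integer $J$, the decay of $\omega$, $\omega'$, and $\omega''$ at $0$ and $\infty$ outweighs the growth allowed in theorem 2. Also, $\omega$ vanishes to fourth order at 1 and 2. Hence inequalities 4.2 hold for a small rational $\eta>0$, independent of $a$. Only finitely many fixed rational numbers enter the formula, so the sequence is computable.

If $a\notin W$, apply theorem 2 to the measure $\omega\mu$.

If $a\in W$, take a measure on which the double integral of $K_a$ is negative. By continuity, we may move its atoms off $\{\frac12,1,2\}$. Divide it by $\omega$ and multiply it by a small positive number. It can then be normalized by adding masses close to $\frac23$ and $\frac13$ at $\frac12$ and $2$. These atoms do not affect $Q_a$. ∎

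We now come to the main theorem.

**Theorem 3.** *For every recursively enumerable set $W$, the formulas*

$$D_a=\tau^2D_f+D_g\,Q_a\qquad(a\in\mathbb N)\tag{4.3}$$

*form a computable sequence of rational divergences of order 3. If $a\notin W$, then $D_a$ is strictly monotone on $\mathcal M$. If $a\in W$, then $D_a$ is not monotone on $\mathcal P$.*

*Consequently, no algorithm decides whether a rational divergence of order 3 is monotone, or strictly monotone, on $\mathcal M$ or on $\mathcal P$.*

**Proof.** Equation 4.3 is the triple sum with kernel

$$\tfrac14f(x)(1+y)(1+z)+g(x)G_a(y,z).$$

Inequalities 4.1 and 4.2 give

$$|Q_a|\le\frac{\tau D_g}{24}\le\frac{\tau D_f}{4},\qquad|D_gQ_a|\le\frac{\tau^2D_f}{2}.\tag{4.4}$$

On each alphabet, $D_a$ is therefore a smooth function between $\frac12\tau^2D_f$ and $\frac32\tau^2D_f$. So it is a divergence, whether or not $a\in W$.

Its local generator is

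$$U_\mu(x)=\tau^2f(x)+\tau D_f\cdot(1+x)+Q_a(\mu)\,g(x)+2D_g\int G_a(x,y)\,d\mu(y).$$

By inequalities 4.1 and 4.2,

$$\left|U_\mu''(x)-\tau^2(x-2)^2-\frac{8Q_a(\mu)}{(1+x)^3}\right|\le\frac{\tau^2(x-2)^2}{2}.$$

If $a\notin W$, then $U_\mu''(x)\ge\frac12\tau^2(x-2)^2$, so $U_\mu$ is strictly convex for every nonzero $\mu$. If $a\in W$, some normalized $\mu$ has

$$U_\mu''(2)=\tfrac8{27}Q_a(\mu)<0.$$

Lemma 1 gives both assertions. For the final statement, take $W$ to be the set of indices of halting Turing machines. ∎

The first corollary describes what this means for a corrected form of Amari's conjecture.

**Corollary 1.** *On either $\mathcal M$ or $\mathcal P$, the following hold for rational divergences of order 3.*

1. *Suppose an algorithm checks finite certificates against formulas and accepts only when the formula is monotone. Then some strictly monotone divergence has no accepted certificate.*
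2. *The smallest alphabet on which a nonmonotone divergence violates monotonicity has no upper bound computable from its formula.*

**Proof.** Take $W$ recursively enumerable but undecidable. If the first assertion failed, a search through certificates would enumerate the complement of $W$. If the second failed, Tarski's algorithm on the alphabets up to the bound would decide $W$. ∎

Linear inequalities between two *f*-divergences on $\mathcal P$ can be checked on two letters (Harremoës & Vajda, 2011). The analogous problem at order 2 is undecidable.

**Corollary 2.** *No algorithm decides, given a strictly monotone rational divergence $D$ of order 2, whether $D\ge D_f$ on $\mathcal P$, where $f$ is the quartic above.*

**Proof.** Take $D=\tau D_f+Q_a$. It is a divergence by inequality 4.4. Its local generator has second derivative at least $\frac34\tau(x-2)^2$, so it is strictly monotone for every $a$. By lemma 5, $D\ge D_f$ on $\mathcal P$ exactly when $a\notin W$. ∎

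## 5 Perturbations of the Quantum Relative Entropy

In this section, $\rho$ and $\rho'$ are positive-definite density matrices of the same, arbitrary size. Let their eigenvalues be $\lambda_i$ and $\lambda_j'$, with orthonormal eigenvectors $v_i$ and $v_j'$. Following Nussbaum and Szkoła (2009), we attach to them the normalized measure

$$\mu=\sum_{i,j}\lambda_i\,|\langle v_i,v_j'\rangle|^2\,\delta_{\lambda_j'/\lambda_i}.$$

For diagonal matrices, this is equation 2.1. Two basic quantities are

$$S=-\int\log x\,d\mu=\operatorname{Tr}\rho(\log\rho-\log\rho'),\qquad X=\int(x-1)^2\,d\mu=\operatorname{Tr}(\rho^{-1}\rho'^2)-1.$$

A functional satisfies *data processing* if it does not increase when a completely positive trace-preserving map is applied to both states, the outputs being restricted to their common support. For every operator convex $h$ on $(0,\infty)$, the functional $\int h\,d\mu$ satisfies data processing (Petz, 1986; Hiai & Mosonyi, 2017). In particular, $S$ and $X$ do.

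Let $\Omega=\mathbb C\setminus(-\infty,0]$.

**Lemma 6.** *If $V$ is holomorphic on $\Omega$, real on $(0,\infty)$, and $|V|\le1$, then $-\log x+V(x)$ is operator convex.*

**Proof.** On the upper half-plane, $\arg z-\operatorname{Im}V(z)$ is bounded and harmonic. Its lower limit at each nonzero real point is nonnegative. By the maximum principle for bounded harmonic functions, it is nonnegative.

Löwner's theorem says that a real function on $(0,\infty)$ is operator monotone if it extends holomorphically to $\Omega$ with nonnegative imaginary part on the upper half-plane. Such a function is also operator concave (Bhatia, 1997, chap. V). Apply this to $\log x-V(x)$. ∎

The kernels of section 3 have poles in $\Omega$, so a second construction is needed. We no longer keep the order small.

**Lemma 7.** *There are integers $k,J$ and functionals*

$$\widehat Q_a(\mu)=\int F_a\big(x_1^{1/J},\dots,x_k^{1/J}\big)\,d\mu^{\otimes k}\qquad(a\in\mathbb N)$$

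*with the following properties. The function $F_a$ is a fixed polynomial in $a$ whose coefficients are rational functions. The integrand is holomorphic on $\Omega^k$ and bounded there by $C(1+a)^{2d}$. Moreover, $\widehat Q_a(\delta_1)=0$, and $\widehat Q_a\ge0$ on all normalized measures if and only if $a\notin W$.*

**Proof.** *Step 1: Integers as masses.* Put $v(s)=(1+s)^2/s$. For a signed measure $\xi$ on $(0,\infty)$, let

$$[\xi]^2=\iint\frac{v(s)v(t)}{s+t}\,d\xi(s)\,d\xi(t)=\int_0^\infty\Big(\int\exp(-us)\,v(s)\,d\xi(s)\Big)^2du.$$

Let $\phi(s)$ be $1$, $\log_2s$, or $e(\log_2s)$. On the right half-plane, $\phi/v$ is holomorphic and $O((1+|s|)^{-3/4})$, so it lies in the Hardy space $H^2$. By the Paley–Wiener theorem, it is the Laplace transform of a function in $L^2(0,\infty)$. Cauchy–Schwarz then gives

$$\Big|\int\phi\,d\xi\Big|\le C[\xi].\tag{5.1}$$

Take measures $\alpha$ and $\sigma_i,\nu_i$, for $2\le i\le N$, on $(0,\infty)$. Put $m=|\alpha|$, $n_i=|\nu_i|$, and

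$$\xi_i=\sigma_i-m\delta_1-\int(\delta_{2t}-\delta_t)\,d\nu_i(t),\qquad B=\sum_i\left([\xi_i]^2+\iint\frac{(s-t)^2}{st}\,d\sigma_i\,d\sigma_i\right).$$

Suppose $m=1$, and let $\varepsilon=\sqrt B$. Inequality 5.1 gives

$$|\sigma_i|=1+O(\varepsilon),\qquad\int\log_2s\,d\sigma_i=n_i+O(\varepsilon),\qquad\int e(\log_2s)\,d\sigma_i=1+O(\varepsilon).$$

For small $\varepsilon$, let $t_i$ be the mean of $\log_2s$ under $\sigma_i/|\sigma_i|$. Since $(\log s-\log t)^2\le(s-t)^2/(st)$, we have $\int|\log_2s-t_i|\,d\sigma_i=O(\varepsilon)$. Hence

$$e(t_i)=1+O(\varepsilon),\qquad t_i=n_i+O((1+n_i)\varepsilon).$$

It follows that $\operatorname{dist}(n_i,\mathbb N)\le C(1+n_i)\varepsilon$. After enlarging $C$, this holds for all $\varepsilon$.

If $a\notin W$, rounding the $n_i$ gives

$$1\le|P(a,n_2,\dots,n_N)|+C_0\Big(1+a+\sum_in_i\Big)^d\varepsilon,$$

with an integer $C_0$ independent of $a$. Define, for arbitrary $m$,

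$$\Phi_a=m^{2d+2}\Big(P\big(a,\tfrac{n_2}m,\dots,\tfrac{n_N}m\big)^2-\tfrac12\Big)+C_0^2\Big((1+a)m+\sum_in_i\Big)^{2d}B.$$

This is a homogeneous polynomial of degree $2d+2$ in the measures. If $a\notin W$, it is nonnegative for $m>0$ by the preceding inequality, and for $m=0$ because its first term vanishes. If $a\in W$, a solution in $\mathbb N$ gives $\Phi_a=-\frac12$ at

$$\alpha=\delta_1,\qquad\sigma_i=\delta_{2^{n_i}},\qquad\nu_i=\sum_{0\le j<n_i}\delta_{2^j}.\tag{5.2}$$

*Step 2: Bounded holomorphic kernels.* Call a quotient of Laurent polynomials *tame* if its denominator $\Delta\ne0$ has nonnegative coefficients and each monomial of its numerator is $O(\Delta)$ on the positive orthant. Tameness is preserved by linear combinations, products, and substitution of Laurent monomials for the variables.

If the complex arguments of all variables are sufficiently small, every monomial of $\Delta$ has argument in $[-\pi/3,\pi/3]$. Then $|\Delta(x)|\ge\frac12\Delta(|x_1|,|x_2|,\dots)$. So, for large $J$, the substitution $x_j\mapsto x_j^{1/J}$ makes a tame function bounded and holomorphic on a product of copies of $\Omega$.

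The kernels of $\Phi_a$ have denominators with nonnegative coefficients. Multiply each kernel by $w(s)=(s/(1+s)^2)^L$ in every variable. For large $L$, the weighted kernels are tame. Increasing $L$ by one, we also ensure that they tend to zero, uniformly in the other variables, when any variable tends to $0$ or $\infty$.

Number the $h=2N-1$ measures by $c=h+1,\dots,2h$. Given $T>0$ and $\mu$, let $\Phi_a^T(\mu)$ be the value of $\Phi_a$ on the tuple with components

$$\int w(x/T^c)\,\delta_{x/T^c}\,d\mu(x).$$

Set

$$Q_a^0(\mu)=\int\frac{(T-1)^2(T-2)^2}{(1+T)^4}\,\Phi_a^T(\mu)\,d\mu(T).\tag{5.3}$$

This is a sum of order $k=2d+3$. Its kernel $F_a$ is a polynomial in $a$ of degree at most $2d$ with tame coefficients. Choose $J$ as above for these coefficients, and let $\widehat Q_a(\mu)$ be the value of $Q_a^0$ at the image of $\mu$ under $x\mapsto x^{1/J}$. All the assertions now follow, except negativity for $a\in W$.

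*Step 3: A negative value.* Let $T\to0$. For each atom of component $c$ in equation 5.2, at position $s$, place the mass $1/w(s)$ at $T^cs$. Add a unit mass at $T$. Multiply all these masses by a constant $\kappa>0$, independent of $T$, so that their total is $\frac14$.

Their $J$th moment $m_J$ tends to zero. Add the mass $m_*=(\frac14-m_J)/(2^J-1)$ at 2 and the mass $\frac34-m_*$ at 1. The resulting measure $\mu_T$ has a normalized image under $x\mapsto x^J$.

Consider the outer integral in equation 5.3 for $\mu_T$.

- The atoms at 1 and 2 contribute zero.
- At the atom $T$, each component receives its intended atoms, multiplied by $\kappa$. Every other atom is sent toward $0$ or $\infty$. Hence $\Phi_a^T(\mu_T)\to-\frac12\kappa^{2d+2}$.
- At an atom $T^cs$, all ratios $x/(T^cs)^{c'}$ tend to infinity, because $cc'\ge(h+1)^2>2h$. Its contribution tends to zero.

Thus $Q_a^0(\mu_T)\to-2\kappa^{2d+3}<0$. ∎

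**Theorem 4.** *Let $W$ be recursively enumerable, and let $\eta\in(0,1)$ be rational. There is a computable sequence of positive rational multiples $R_a$ of the functionals $\widehat Q_a$ such that*

$$\widehat D_a=S+\frac{X}{1+X}\,R_a$$

*lies between $(1-\eta)S$ and $(1+\eta)S$. If $a\notin W$, it satisfies data processing in all dimensions. If $a\in W$, it violates data processing for a pair of diagonal states. In particular, for undecidable $W$, data processing is undecidable within this sequence.*

**Proof.** Put $R_a=\eta\widehat Q_a/\big(kC(1+a)^{2d}\big)$, with an integer $C$ as in lemma 7. At every normalized measure, the local generator of $R_a$ is holomorphic on $\Omega$, real on $(0,\infty)$, and bounded by $\eta$.

By lemma 6, the local generators of $S+\theta R_a$ are operator convex for each real constant $\theta$ with $|\theta|\le1/\eta$. Apply equation 2.3 to the measures of the input and output pairs of a channel. It shows that $S+\theta R_a$ satisfies data processing.

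Mapping both states to one fixed state gives $S\pm R_a/\eta\ge0$. Hence $|R_a|\le\eta S$, which proves the bounds.

Suppose $a\notin W$, so that $R_a\ge0$. Let $\theta=X/(1+X)$ at the input pair, and use bars for values at the output. Since $\bar\theta\le\theta$,

$$\bar S+\bar\theta\bar R_a\le\bar S+\theta\bar R_a\le S+\theta R_a.$$

Suppose $a\in W$, and take probability vectors $\mathbf p,\mathbf q$ with $R_a<0$. Split the letter with masses $(p_1,q_1)$ into two letters with masses $(\varepsilon^3,\varepsilon)$ and $(p_1-\varepsilon^3,q_1-\varepsilon)$. As $\varepsilon\to0$, the value of $X$ tends to infinity. The value of $S$ tends to its original value, and so does that of $R_a$, whose kernel is bounded and continuous.

Thus $\widehat D_a$ on the split pair tends to $S+R_a$, which is smaller than $\widehat D_a[\mathbf p:\mathbf q]$. For small $\varepsilon$, merging the two letters increases $\widehat D_a$. ∎

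## 6 Conclusion

For rational multiple sums, information monotonicity over all finite alphabets is decidable up to order 2, the order of Liang's counterexample, and undecidable from order 3 on. Amari's conjecture therefore has no replacement that certifies every monotone formula of this kind by finite, mechanically checkable data. The same obstruction occurs for algebraic perturbations of the quantum relative entropy.

These results concern one formula used on alphabets of unbounded size, and the examples are constructed for the reduction. They do not exclude classifications on a fixed alphabet or under further assumptions. Our quantum examples involve products of spectral sums, so the case of a single trace of an algebraic expression in the two states is not settled here.

## References

Ahmadi, A. A., Olshevsky, A., Parrilo, P. A., & Tsitsiklis, J. N. (2013). NP-hardness of deciding convexity of quartic polynomials and related problems. *Mathematical Programming*, *137*, 453–476.

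Amari, S. (2009). α-divergence is unique, belonging to both *f*-divergence and Bregman divergence classes. *IEEE Transactions on Information Theory*, *55*, 4925–4931.

Bhatia, R. (1997). *Matrix analysis*. New York: Springer.

Cheng, X., & Kim, Y. (2024). *On the monotonicity of information measures*. arXiv:2404.15158.

Csiszár, I. (1963). Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizität von Markoffschen Ketten. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, *8*, 85–108.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., & Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, *13*, 723–773.

Harremoës, P., & Vajda, I. (2011). On pairs of *f*-divergences and their joint range. *IEEE Transactions on Information Theory*, *57*, 3230–3235.

Hatami, H., & Norine, S. (2011). Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society*, *24*, 547–565.

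Hiai, F., & Mosonyi, M. (2017). Different quantum *f*-divergences and the reversibility of quantum operations. *Reviews in Mathematical Physics*, *29*, 1750023.

Jiao, J., Courtade, T. A., No, A., Venkat, K., & Weissman, T. (2014). Information measures: The curious case of the binary alphabet. *IEEE Transactions on Information Theory*, *60*, 7616–7626.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, *69*, 3493–3510.

Liang, X. (2016). A note on divergences. *Neural Computation*, *28*, 2045–2062.

Łojasiewicz, S. (1959). Sur le problème de la division. *Studia Mathematica*, *18*, 87–136.

Machina, M. J. (1982). "Expected utility" analysis without the independence axiom. *Econometrica*, *50*, 277–323.

Matiyasevich, Y. V. (1993). *Hilbert's tenth problem*. Cambridge, MA: MIT Press.

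Nussbaum, M., & Szkoła, A. (2009). The Chernoff lower bound for symmetric quantum hypothesis testing. *Annals of Statistics*, *37*, 1040–1057.

Pardo, M. C., & Vajda, I. (1997). About distances of discrete distributions satisfying the data processing theorem of information theory. *IEEE Transactions on Information Theory*, *43*, 1288–1293.

Petz, D. (1986). Quasi-entropies for finite quantum systems. *Reports on Mathematical Physics*, *23*, 57–65.

Polyanskiy, Y., & Verdú, S. (2010). Arimoto channel coding converse and Rényi divergence. In *Proceedings of the 48th Allerton Conference on Communication, Control, and Computing* (pp. 1327–1333). Piscataway, NJ: IEEE.

Richardson, D. (1968). Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic*, *33*, 514–520.

Tarski, A. (1951). *A decision method for elementary algebra and geometry* (2nd ed.). Berkeley: University of California Press.
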